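# Learning To Help: A Short Proof of Surrogate Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device whose classifier cannot be retrained can pay a server to label difficult inputs. Wu and Sarwate proposed an exponential surrogate loss for training the server together with the rule that calls it. Their main theorem says that this loss is calibrated. We give a proof in about ten lines, using the AM–GM inequality, one slope, and one increasing function. One of the theorem's three cases is false as printed, and the same proof gives the exact condition for that case. The other two cases hold with the original parameters, and the original independence assumption is unnecessary. We also give a short proof of a corrected form of their generalization bound.

## I. Introduction

A model built into hardware may stay in service long after better models appear. The *learning to help* framework of Wu and Sarwate [1] leaves this *client* model fixed. It trains a *server* classifier, and a *rejector* that chooses which inputs to offload. The natural loss is discontinuous, so training uses a convex surrogate. The main result of [1], its Theorem 2, justifies this step: for suitable parameters, minimizing the surrogate yields Bayes-optimal decisions.

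The proof in [1] expands the conditional risk over four outcomes and solves two stationarity equations. It then inverts the Bayes rule, substitutes the result into the solution, and bounds an auxiliary function from both sides by examining three possible shapes of its graph.

These steps can be avoided. The Bayes rejector compares a number $v$ with a threshold $t$. The surrogate rejector compares $h(v)$ with a threshold $s$, where $h$ is increasing. The complicated parameter formula in [1] says just that $s=h(t)$, so the hardest case takes one sentence.

This paper contributes:

- a short, self-contained proof of the calibration theorem (Theorem 2, proved in Appendix D), with no independence assumption;
- a counterexample to the printed condition "$\alpha>1$" in its second case, together with a necessary and sufficient replacement, which every $\alpha\ge2$ satisfies;
- as a secondary result, a short proof of the generalization bound (Theorem 1), with a smaller complexity term and two necessary corrections.

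## II. Problem Formulation

**Notation.** The function $\operatorname{sign}$ takes values in $\{-1,0,1\}$. The letter $e$ denotes the server, and the exponential function is written $\exp$.

Let $(X,Y)$ be a random pair with $Y\in\{-1,+1\}$, and let $m(X)\in\{-1,+1\}$ be the client's prediction. The client answers when $r(x)>0$, and the server answers otherwise. A client error costs $1$, a request costs $c_e\ge0$, and a server error costs a further $c_1\ge0$. The loss is therefore

$$
L(r,e,x,y)=\mathbf 1_{m(x)\ne y}\mathbf 1_{r(x)>0}+\big(c_e+c_1\mathbf 1_{e(x)\ne y}\big)\mathbf 1_{r(x)\le0}. \tag{1}
$$

A real-valued server score is turned into a label by taking its sign, with either label allowed at zero. We write $R(r,e)$ for the expectation of $L$, and $\hat R(r,e)$ for its average over an i.i.d. sample $S$ of size $n$.

At a fixed input $x$, put

$$
\eta=\Pr(Y=1\mid X=x),\qquad P=\Pr(m(X)\ne Y\mid X=x),\qquad v=c_1\min\{\eta,1-\eta\}.
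$$

Thus $v\in[0,c_1/2]$. On this interval the function

$$
h(z)=2\sqrt{z(c_1-z)}
$$

increases strictly from $0$ to $c_1$, and $h(v)=2c_1\sqrt{\eta(1-\eta)}$.

## III. Related Work

### A. Learning to Reject

The optimal rule for abstaining at a fixed cost is due to Chow [2]. Cortes, DeSalvo and Mohri [3], [4] trained a classifier and a separate rejector with exponential surrogates. The idea of tuning the exponents so that the surrogate and Bayes thresholds coincide comes from their work. Mohri et al. [5] used it with a fixed predictor.

Ni et al. [6, Theorem 4] characterized rejection calibration by the slope of the conditional risk at $r=0$, and we borrow that device. The minimum $2\sqrt{\eta(1-\eta)}$ of the exponential risk is classical [7], [8]. None of these works treats the surrogate of [1], and our calibration proof invokes none of their theorems.

### B. Learning to Defer and to Help

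In learning to defer [9], rejected inputs go to a fixed expert while the client is trained. Wu and Sarwate [1] exchanged these roles. The multi-class sequel [10] proves consistency for a different surrogate, so the proof in [1] is the only earlier proof of this theorem that we know. We share its order of minimization, first over $e$ and then over $r$. Our sign identity (6) can also be read off its closed-form minimizer. The savings lie in reaching that identity directly and in replacing the analysis that follows it.

Our proof of the generalization bound adapts the contraction argument of Meir and Zhang [11], in the vector form given by Maurer [12].

## IV. Learning to Help for a Legacy Client

The conventions used below are listed in Appendix A. The theorems are numbered as in [1], and their proofs are independent of each other.

### A. Bayes-optimal decision rules

As shown in [1], the risk $R$ is minimized by

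$$
e^B=\operatorname{sign}\big(\eta-\tfrac12\big),\qquad r^B=c_e+v-P. \tag{2}
$$

Appendix B recalls the argument. The score $r^B$ is the least expected cost of offloading minus the expected cost of answering locally. When $r^B=0$, both choices are optimal.

### B. Generalization Bound

For a class $\mathcal F$ evaluated at sample points $z_1,\dots,z_n$, let $\hat{\mathfrak R}_S(\mathcal F)=\frac1n\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_i\sigma_if(z_i)$, where the $\sigma_i$ are independent uniform signs.

**Theorem 1.** *Let $\mathcal R$ and $\mathcal E$ be classes of $\{-1,+1\}$-valued functions, and let $0<\delta<1$. Put*

$$
K=\max\{1,c_1+c_e\},\qquad C_S=K\hat{\mathfrak R}_S(\mathcal R)+c_1\hat{\mathfrak R}_S(\mathcal E),\qquad \varepsilon=K\sqrt{\frac{\ln(2/\delta)}{2n}}.
$$

*With probability at least $1-\delta$, every $(r,e)\in\mathcal R\times\mathcal E$ satisfies*

$$
R(r,e)\le\hat R(r,e)+C_S+3\varepsilon. \tag{3}
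$$

*If $\mathcal R\times\mathcal E$ contains a Bayes-optimal pair, then with probability at least $1-\frac32\delta$, every empirical risk minimizer $(\hat r,\hat e)$ satisfies*

$$
R(\hat r,\hat e)\le R(r^B,e^B)+C_S+4\varepsilon. \tag{4}
$$

The proof is in Appendix C. The coefficient $K$ in $C_S$ improves on the coefficient $1+c_1+c_e$ of [1]. The statement in [1] has $c_1+c_e$ in place of $K$ in $\varepsilon$, which is the same when $c_1+c_e\ge1$. It also omits the hypothesis of (4), although its proof uses it. Section V shows that both corrections are needed.

### C. Surrogate Loss

For parameters $\alpha,\beta>0$ that may depend on $x$, the surrogate of [1] is

$$
L_{\mathrm S}=c_1\exp\!\Big(\frac\beta2(-ey-r)\Big)+c_e\exp(-r)+\mathbf 1_{m(x)\ne y}\exp(\alpha r). \tag{5}
$$

Write $W(e,r)=\mathbb E[L_{\mathrm S}\mid X=x]$ for its conditional risk.

**Theorem 2 (Calibration of $L_{\mathrm S}$).** *Fix $x$, and let $\beta=2$ and $\alpha>0$. The infimum of $W$ is attained at a pair $(e^*,r^*)$, unique if $c_1P>0$, for which $\operatorname{sign}e^*=\operatorname{sign}e^B$ and the following hold.*

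- **(a)** *If $P\le c_e$ and $\alpha\le1$, then $\operatorname{sign}r^*=\operatorname{sign}r^B$, except possibly at the tie $r^B=0$, where $r^*\ge0$.*

- **(b)** *If $P>c_e+c_1/2$, then $\operatorname{sign}r^*=\operatorname{sign}r^B$ if and only if $\alpha P>c_e+2c_1\sqrt{\eta(1-\eta)}$. Every $\alpha\ge2$ meets this condition.*

- **(c)** *If $c_e<P\le c_e+c_1/2$ and $\alpha=\big(c_e+h(P-c_e)\big)/P$, then $\operatorname{sign}r^*=\operatorname{sign}r^B$.*

The proof is in Appendix D.

Case (a) is the first case of [1]. At the tie, that paper also proves only $r^*\ge0$, and either decision is optimal there. Case (c) is its third case, because

$$
h(P-c_e)=\sqrt{4c_1P-4c_1c_e-4P^2+8c_eP-4c_e^2}.
$$

In case (b), [1] allows any $\alpha>1$. That claim is false, as the first example below shows. Since (b) is an equivalence, it covers every instance in which the printed claim is true.

## V. Examples

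**The condition $\alpha>1$ is insufficient.** Take $c_1=1$, $c_e=0.1$, $\eta=0.2$, and a client that always predicts $+1$. This client is independent of the label, and $P=0.8>c_e+c_1/2$. For $\alpha=1.1$,

$$
\min_eW(e,r)=0.9\exp(-r)+0.8\exp(1.1r).
$$

The slope at zero is $-0.02$, so $r^*>0$, whereas $r^B=-0.5$. The surrogate keeps the input at expected cost $0.8$ when offloading would cost $0.3$. The error in [1] is a step that bounds $2c_1\sqrt{\eta(1-\eta)}$ by $c_1/2$, although its maximum is $c_1$.

**The constant 2 is optimal.** Given $1<\alpha<2$, take $\eta=P=\frac12$, $c_e=0$ and $\alpha/2<c_1<1$. Then $P>c_e+c_1/2$, but the condition in (b) fails. So no smaller constant works for all costs.

**The best condition in terms of $P$.** Suppose, as in [1], that the client and the label are independent given $x$. Then $P$ is a convex combination of $\eta$ and $1-\eta$, so $\eta(1-\eta)\le P(1-P)$, with equality for a deterministic client. Hence the signs in (b) agree for all such models with a given $P$ exactly when $\alpha P>c_e+2c_1\sqrt{P(1-P)}$.

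**The corrections to Theorem 1.** Take singleton classes, whose Rademacher complexities vanish. Let $r\equiv m\equiv+1$, let the labels be fair, and set $c_1+c_e=0.1$, $n=1$ and $\delta=\frac14$. Then $R=\frac12$. With probability $\frac12>\delta$ we have $\hat R=0$, and the bound printed in [1] gives $R<0.31$. To see that (4) needs its hypothesis, take a single suboptimal pair and let $n\to\infty$.

## VI. Conclusion

The surrogate of Wu and Sarwate and the Bayes rule both reject by thresholding the same quantity, on scales related by the increasing function $h$. Calibration amounts to aligning the two thresholds. This gives a short proof and the correct parameter range in the second case. As in [1], the choice of $\alpha$ depends on $P$, and we have not studied the effect of estimating $P$ from data.

## Appendix

### A. Assumptions and conventions

1. The client may be randomized, in which case its output is part of each data point. It need not be conditionally independent of the label.
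2. As in the proof in [1], scores may be $\pm\infty$, since otherwise the infimum need not be attained. We set $0\cdot\infty=0$. The minimizer is finite when $c_1P>0$ and $0<\eta<1$.
3. If $r$ is restricted to $[-1,1]$, convexity shows that $r^*$ is clipped to that interval, which preserves its sign.
4. The suprema in Theorem 1 are assumed measurable, as usual.

### B. Proof for the Bayes-optimal rules

Given $x$, answering locally has expected cost $P$. Offloading has expected cost $c_e+c_1(1-\eta)$ if the server predicts $+1$, and $c_e+c_1\eta$ if it predicts $-1$. The rule $e^B$ attains the smaller of these two costs, which is $c_e+v$. The rule $r^B$ offloads exactly when this is at most $P$. ∎

### C. Proof of the generalization bound

We use the standard Rademacher bound [13, Theorem 3.3], rescaled. For a class $\mathcal G$ of $[0,K]$-valued functions, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies

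$$
\mathbb Eg\le\frac1n\sum_ig(z_i)+2\hat{\mathfrak R}_S(\mathcal G)+3\varepsilon.
$$

Take $\mathcal G$ to be the class of losses (1). For (3), it suffices to show $2\hat{\mathfrak R}_S(\mathcal G)\le C_S$.

For $f=(r,e)$, let $\ell_i(f)$ be its loss on the $i$th point. With independent uniform signs $\sigma_i,\tau_i$, put

$$
Z_i(f)=\tfrac12\big(K\sigma_ir(x_i)+c_1\tau_ie(x_i)\big).
$$

Two losses at a point differ by at most $K$. They differ by at most $c_1$ if the rejectors agree there, and not at all if the servers also agree. Since $\mathbb E|a\sigma_i+b\tau_i|=\max\{|a|,|b|\}$, it follows that

$$
\ell_i(f)-\ell_i(f')\le\mathbb E|Z_i(f)-Z_i(f')|.
$$

So for any bounded function $F$,

$$
\begin{aligned}
2\,\mathbb E\sup_f\,[F(f)+\sigma_i\ell_i(f)]
&=\sup_{f,f'}\,[F(f)+F(f')+\ell_i(f)-\ell_i(f')]\\
&\le\mathbb E\sup_{f,f'}\,[F(f)+F(f')+|Z_i(f)-Z_i(f')|]\\
&=2\,\mathbb E\sup_f\,[F(f)+Z_i(f)].
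\end{aligned}
$$

In the last step, symmetry between $f$ and $f'$ removes the absolute value, and $-Z_i$ has the same law as $Z_i$. Apply this for $i=1,\dots,n$ in turn, conditioning on the other signs and letting $F$ be the sum of the other terms. We obtain

$$
n\hat{\mathfrak R}_S(\mathcal G)\le\mathbb E\sup_f\sum_iZ_i(f)=\frac n2\,C_S,
$$

which proves (3).

For (4), let $f^B$ be a Bayes-optimal pair in the class. Hoeffding's inequality gives

$$
\Pr\big(\hat R(f^B)>R(f^B)+\varepsilon\big)\le\exp(-2n\varepsilon^2/K^2)=\delta/2.
$$

Since $\hat R(\hat r,\hat e)\le\hat R(f^B)$, a union bound with (3) gives (4). ∎

### D. Proof of the calibration theorem

Put $t=P-c_e$ and $s=\alpha P-c_e$. By linearity of expectation,

$$
W(e,r)=\big[c_e+c_1\eta\exp(-e)+c_1(1-\eta)\exp(e)\big]\exp(-r)+P\exp(\alpha r).
$$

By AM–GM, the bracket takes its least value, $c_e+h(v)$, when $\eta\exp(-e)=(1-\eta)\exp(e)$. The solution $e^*$ has the sign of $\eta-\frac12$, as required. The function $W(e^*,\cdot)$ is convex with slope $s-h(v)$ at zero, so it has a minimizer $r^*$ whose sign is opposite to that slope. Thus

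$$
\operatorname{sign}r^*=\operatorname{sign}\big(h(v)-s\big),\qquad\operatorname{sign}r^B=\operatorname{sign}(v-t). \tag{6}
$$

Recall that $v\in[0,c_1/2]$, where $h$ increases strictly from $0$ to $c_1$.

- **(a)** Here $s\le t\le0$, so both differences in (6) are nonnegative. Both are positive unless $v=t=0$, which is the tie.
- **(b)** Here $t>c_1/2\ge v$, so the signs agree exactly when $s>h(v)$. If $\alpha\ge2$, then $s\ge2t>c_1\ge h(v)$.
- **(c)** Here $0<t\le c_1/2$ and $s=h(t)$, and $h(v)-h(t)$ has the sign of $v-t$.

*Boundary values and uniqueness.* If $\eta=0$ or $\eta=1$, the equation for $e^*$ holds at $-\infty$ or $+\infty$, respectively. If exactly one of $c_e+h(v)$ and $P$ vanishes, then $W(e^*,\cdot)$ is strictly monotone and $r^*$ is the infinite endpoint indicated by (6). If both vanish, take $r^*=0$. Finally, if $c_1P>0$, every minimizer has $r<+\infty$. The equality case of AM–GM then forces $e=e^*$, and strict convexity forces $r=r^*$. ∎
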